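\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Short Proof of the Lipschitz Criterion for Discounted Reach-Avoid Games in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li et al.\ study a discounted value function for discrete-time reach-avoid games played with stationary policies. For a discount factor $\gamma\in(0,1)$ and bounded reward and constraint functions, it is the unique fixed point of a contractive Bellman operator. Their main theorem adds that it is $L$-Lipschitz when the reward and constraint are $L$-Lipschitz, the dynamics are $L_f$-Lipschitz in the state, and $\gamma L_f<1$. We give a short, self-contained proof of both statements, with the same constant and with $\gamma L_f=1$ allowed. We derive a Bellman residual bound, of a kind classical in dynamic programming, directly from the definition of the game. The bound makes the value function a uniform limit of value iterates, and under the Lipschitz hypotheses each iterate is $L$-Lipschitz by inspection. The proof uses no optimal policy, no coupling of two trajectories, no principle of optimality and no fixed-point theorem.
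\end{abstract}

\begin{IEEEkeywords}
Reachability, Dynamic Programming, Zero-Sum Games, Lipschitz Continuity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{robot} often has to arrive at a goal without breaking a safety constraint on the way, whatever disturbance acts on it. Hamilton-Jacobi reachability treats such a \emph{reach-avoid} (RA) task as a zero-sum game and summarizes it in a value function \cite{bansal}. In high dimensions this function is usually learned. It then matters whether the Bellman equation determines it, and whether it is regular enough to approximate.

Li, Lee, Lee, Dong, Sojoudi and Tomlin \cite{li2025} answer both questions for a discounted value function $V_\gamma$, built from a bounded reward, a bounded constraint and a factor $\gamma\in(0,1)$. It is the unique fixed point of a contraction \cite[Theorem~1]{li2025}. It also inherits the larger of the Lipschitz constants of the reward and the constraint, provided that the dynamics are $L_f$-Lipschitz in the state with $\gamma L_f<1$ \cite[Theorem~2]{li2025}. We regard the second statement as the main theorem, and we prove the first along with it.

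The Lipschitz proof in \cite{li2025} couples two trajectories. An optimal controller observes one of them, an optimal disturbance observes the other, and both trajectories receive the resulting inputs. This requires optimal policies to exist, and to keep their guarantees against inputs that no stationary opponent need generate. These facts are used there without proof.

In this paper we bypass them by proving the Lipschitz bound for value iterates, whose definition involves no policies (Section~\ref{sec:proof}). There are two steps.

1) We show from the definition of $V_\gamma$ that a bounded function with a small Bellman residual is close to $V_\gamma$. Hence value iteration converges to $V_\gamma$, and the fixed-point theorem of \cite{li2025} follows.

2) We observe that, under the hypotheses above, one Bellman update only takes suprema and infima of functions with the desired Lipschitz constant. The constant therefore passes to every iterate and to the limit.

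Both steps use classical ideas. Our contribution is to arrange them into a complete elementary proof for this game. Section~\ref{sec:compare} compares it with the other available arguments.

\section{Related Works}

\noindent\textbf{Discounted reachability.}
Discounting was used to obtain contractive safety and RA updates in \cite{akametalu,fisac,hsu}. The payoff and the operator considered here appear in \cite{li2022}, where the contraction and Lipschitz theorems are stated for non-anticipative disturbance strategies. The formulation with stationary policies is that of \cite{li2025}. These two papers are the closest earlier work, and the theorems below are due to their authors. Remark~\ref{rem:na} shows that our proof covers both formulations.

\noindent\textbf{Regularity of value functions.}
A continuous-time analogue is proved in \cite[Proposition~2]{gong}. That proof selects a near-optimal strategy, control and time, and compares two trajectories by Gr\"onwall's inequality. A one-player reach problem is also treated by comparing trajectories in \cite[Lemma~3 and Remark~2]{elhajj}. We instead propagate a Lipschitz constant through Bellman updates. This technique is standard for Markov decision processes with additive rewards; see \cite{hinderer} and \cite[Appendix~J.2]{sinclair}.

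\noindent\textbf{Contractive dynamic programming.}
Identifying the value of a discounted game by letting each player act greedily goes back to Shapley \cite{shapley}. Denardo \cite{denardo} isolated monotonicity and contraction as the properties behind such arguments; see also \cite[Chapter~2]{bertsekas}. Residual bounds with the factor $1/(1-\gamma)$ are standard as well \cite{bertsekas,williams}. Lemma~\ref{lem:residual} applies these ideas to the RA payoff. For autonomous systems, a recent related argument obtains a safety value from Banach's theorem and then identifies it with a stopping value \cite[Theorem~1 and Proposition~2]{theiler}. We cite these works for credit only, and invoke none of their results.

\section{Problem Formulation}\label{sec:problem}

Let $\cU$ and $\cD$ be nonempty sets of controls and disturbances. A \emph{trajectory} is a sequence $\xi=(x_0,x_1,\dots)$ in $\R^n$ with
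\begin{equation}
x_{t+1}=f(x_t,u_t,d_t),\qquad u_t\in\cU,\ d_t\in\cD.
\end{equation}
\emph{Policies} are arbitrary maps $\pi:\R^n\to\cU$ and $\phi:\R^n\times\cU\to\cD$. We write $\xi_x^{\pi,\phi}$ for the trajectory with $x_0=x$, $u_t=\pi(x_t)$ and $d_t=\phi(x_t,u_t)$.

The target is $\{r>0\}$ and the constraint set is $\{c>0\}$, where $r,c:\R^n\to\R$. Throughout the paper we assume that
\[
\gamma\in(0,1),\qquad |r|\le M,\quad |c|\le M
\]
for some finite $M$. Following \cite{li2025}, define
\begin{align}
g_\gamma(\xi,t)&:=\min\Big\{\gamma^t r(x_t),\ \min_{0\le\tau\le t}\gamma^\tau c(x_\tau)\Big\},\label{eq:g}\\
J(\xi)&:=\sup_{t\ge0}\,g_\gamma(\xi,t),\\
V_\gamma(x)&:=\sup_\pi\,\inf_\phi\,J(\xi_x^{\pi,\phi}).\label{eq:V}
\end{align}
The Bellman operator of \cite{li2025} acts on $W:\R^n\to\R$ by
\begin{align}
B_\gamma[W](x)&:=\sup_{u\in\cU}\,\inf_{d\in\cD}\,h\big(x,W(f(x,u,d))\big),\label{eq:B}\\
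h(x,s)&:=\min\big\{c(x),\max\{r(x),\gamma s\}\big\}.
\end{align}
All of $J$, $V_\gamma$, $h$ and $B_\gamma[W]$ take values in $[-M,M]$. Lipschitz constants refer to the Euclidean norm.

In \cite{li2025}, \eqref{eq:V} and \eqref{eq:B} are written with $\max$ and $\min$, and $\cU,\cD$ are compact and connected. Our definitions agree with those whenever the extrema are attained. Our theorems need neither attainment nor any topology on $\cU$ and $\cD$.

\noindent\textbf{Running example, leaving an equilibrium:}
Take $n=1$, $f(x,u,d)=ax$ with $a>1$, $r(x)=\min\{|x|,1\}$ and $c\equiv1$. Then $g_\gamma(\xi,t)=\gamma^t r(x_t)$, so
\begin{equation}\label{eq:example}
V_\gamma(x)=\sup_{t\ge0}\,\gamma^t\min\{a^t|x|,1\}.
\end{equation}

\section{A Short Proof via the Bellman Residual}\label{sec:proof}

In this section we bound the distance from a bounded function to $V_\gamma$, and then deduce both theorems. We use one elementary rule. If two bounded families of reals satisfy $a_i\le b_i+\eta$ for all $i$, then
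\begin{equation}\label{eq:rule}
\sup_i a_i\le\sup_i b_i+\eta,\qquad \inf_i a_i\le\inf_i b_i+\eta.
\end{equation}
Applied to the maximum and minimum in $h$, it gives, for $\eta\ge0$,
\begin{equation}\label{eq:h}
s\le s'+\eta\ \Longrightarrow\ h(x,s)\le h(x,s')+\gamma\eta.
\end{equation}
Applying it next to \eqref{eq:B}, we get, for bounded $W$ and $W'$,
\begin{equation}\label{eq:contraction}
\|B_\gamma[W]-B_\gamma[W']\|_\infty\le\gamma\|W-W'\|_\infty.
\end{equation}

\begin{lemma}[Residual bound]\label{lem:residual}
Let $\gamma\in(0,1)$ and let $r,c$ be bounded. Every bounded $W:\R^n\to\R$ satisfies
\[
\|V_\gamma-W\|_\infty\le\frac{\|B_\gamma[W]-W\|_\infty}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\xi^+=(x_1,x_2,\dots)$ be the tail of a trajectory $\xi$. By \eqref{eq:g},
\begin{align*}
g_\gamma(\xi,0)&=\min\{c(x_0),r(x_0)\},\\
g_\gamma(\xi,t+1)&=\min\{c(x_0),\gamma g_\gamma(\xi^+,t)\}.
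\end{align*}
Suprema commute with $\min\{c(x_0),\cdot\}$, so $J(\xi)=h(x_0,J(\xi^+))$. Thus the numbers $J_t:=J(x_t,x_{t+1},\dots)$ obey
\begin{equation}\label{eq:J}
J_t=h(x_t,J_{t+1}).
\end{equation}

Fix $\delta>\|B_\gamma[W]-W\|_\infty$. Since $B_\gamma[W](x)>W(x)-\delta$, formula \eqref{eq:B} provides for each $x$ a control $\hat\pi(x)$ such that
\begin{equation}\label{eq:lower}
W(x_t)\le h(x_t,W(x_{t+1}))+\delta
\end{equation}
whenever $u_t=\hat\pi(x_t)$, whatever $d_t$ is. Since $B_\gamma[W](x)<W(x)+\delta$, it provides for each $(x,u)$ a disturbance $\hat\phi(x,u)$ such that
\begin{equation}\label{eq:upper}
W(x_t)\ge h(x_t,W(x_{t+1}))-\delta
\end{equation}
whenever $d_t=\hat\phi(x_t,u_t)$, whatever $u_t$ is.

On a trajectory that follows $\hat\pi$, let $m$ be the larger of $0$ and $\sup_t\,(W(x_t)-J_t)$. It is finite because $W$ and $J$ are bounded. Subtracting \eqref{eq:J} from \eqref{eq:lower} and using \eqref{eq:h} gives $W(x_t)-J_t\le\delta+\gamma m$ for all $t$. Hence $m\le\delta+\gamma m$, that is, $m\le\delta/(1-\gamma)$. On a trajectory that follows $\hat\phi$, the same computation with \eqref{eq:upper} bounds $J_t-W(x_t)$ by $\delta/(1-\gamma)$. Taking $t=0$,
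\begin{align*}
W(x)-\frac{\delta}{1-\gamma}&\le\inf_\phi J(\xi_x^{\hat\pi,\phi})\le V_\gamma(x)\\
&\le\sup_\pi J(\xi_x^{\pi,\hat\phi})\le W(x)+\frac{\delta}{1-\gamma}.
\end{align*}
Now let $\delta$ decrease to $\|B_\gamma[W]-W\|_\infty$.
\end{proof}

Define the value iterates by $W_0:=0$ and $W_{k+1}:=B_\gamma[W_k]$. By \eqref{eq:contraction}, $\|B_\gamma[W_k]-W_k\|_\infty\le\gamma^kM$. Lemma~\ref{lem:residual} therefore gives
\begin{equation}\label{eq:limit}
W_k\to V_\gamma\quad\text{uniformly on }\R^n.
\end{equation}

\begin{theorem}[Contraction mapping]\label{thm:contraction}
Let $\gamma\in(0,1)$ and let $r,c$ be bounded. Then $B_\gamma$ is a $\gamma$-contraction on bounded functions in the supremum norm, and $V_\gamma$ is the only function $W:\R^n\to\R$ with $W=B_\gamma[W]$.
\end{theorem}

\begin{proof}
The contraction property is \eqref{eq:contraction}. With \eqref{eq:limit}, it lets us pass to the limit in $W_{k+1}=B_\gamma[W_k]$, which gives $V_\gamma=B_\gamma[V_\gamma]$. Any solution is bounded by $M$ and has residual zero, so it equals $V_\gamma$ by Lemma~\ref{lem:residual}.
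\end{proof}

The main theorem also follows directly from \eqref{eq:limit}, without the Bellman equation for $V_\gamma$.

\begin{theorem}[Lipschitz continuity]\label{thm:lipschitz}
Let $\gamma\in(0,1)$. Let $r$ and $c$ be bounded, with Lipschitz constants $L_r$ and $L_c$, and put $L:=\max\{L_r,L_c\}$. If every map $f(\cdot,u,d)$ is $L_f$-Lipschitz and $\gamma L_f\le1$, then $V_\gamma$ is $L$-Lipschitz.
\end{theorem}

\begin{proof}
The function $W_0=0$ is $L$-Lipschitz. If $W_k$ is $L$-Lipschitz, then so is each $\gamma W_k(f(\cdot,u,d))$, because $\gamma L_f\le1$. The function $W_{k+1}$ is obtained from these functions and from $r$ and $c$ by taking suprema and infima. By \eqref{eq:rule} with $\eta=L\|x-y\|_2$, these operations preserve the inequality $F(x)\le F(y)+L\|x-y\|_2$. So every $W_k$ is $L$-Lipschitz, and by \eqref{eq:limit} so is $V_\gamma$.
\end{proof}

\noindent\textbf{Running example (continued).}
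Here $L_f=a$ and $L=1$. By \eqref{eq:example}, $V_\gamma(0)=0$ and $V_\gamma(a^{-k})\ge\gamma^k$. The difference quotient between these two points is at least $(\gamma a)^k$. So $V_\gamma$ is not Lipschitz when $\gamma a>1$, and the threshold $1$ for $\gamma L_f$ in Theorem~\ref{thm:lipschitz} cannot be raised.

\section{Comparison with Other Arguments}\label{sec:compare}

The proofs above are complete. This section explains which steps they remove.

\subsection{Coupling two trajectories}

The proof in \cite{li2025} takes optimal policies $\pi^*,\phi^*$ and drives two trajectories $(x_t)$ and $(x_t')$ with the common inputs $u_t=\pi^*(x_t)$ and $d_t=\phi^*(x_t',u_t)$. It then selects a near-optimal time and bounds the separation of the trajectories up to that time. Its estimates would also allow $\gamma L_f=1$.

The link to the value function consists of the inequalities
\begin{equation}\label{eq:guarantees}
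V_\gamma(x_0)\le J(x_0,x_1,\dots),\quad J(x_0',x_1',\dots)\le V_\gamma(x_0').
\end{equation}
These are not immediate from \eqref{eq:V}. Each trajectory receives an input computed from the other, so it may leave the same state in different ways on different visits. It is then not of the form $\xi_x^{\pi,\phi}$. Moreover, the second inequality needs a single $\phi^*$ that works against all controls, whereas \eqref{eq:V} lets $\phi$ depend on $\pi$.

A complete coupling proof thus needs a verification step in addition to the coupling. In our proof the verification step, Lemma~\ref{lem:residual}, is the only argument about the game. It follows one trajectory at a time and involves no distances between states. It also replaces the appeal to the principle of optimality in the proof of \cite[Theorem~1]{li2025}.

\begin{remark}[Optimal policies]
Assume the hypotheses of Theorem~\ref{thm:lipschitz}, and also that $\cU,\cD$ are compact and each $f(x,\cdot,\cdot)$ is continuous. For $W=V_\gamma$ the extrema in \eqref{eq:B} are then attained. By Theorem~\ref{thm:contraction}, we can choose $\hat\pi$ and $\hat\phi$ so that \eqref{eq:lower} and \eqref{eq:upper} hold with $\delta=0$. The proof of Lemma~\ref{lem:residual} shows that these policies form a saddle point from every initial state and satisfy \eqref{eq:guarantees}.

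Some extra assumption is needed for this. Keep $r$ and $c$ from the running example, let $\cU=[0,1]$, and put $f(x,u,d)=u$ for $u<1$ and $f(x,1,d)=0$. Then $L_f=0$ and $V_\gamma(0)=\gamma$. Yet every trajectory from $0$ has $J\le\max\{\gamma x_1,\gamma^2\}<\gamma$, so no control policy is optimal.
\end{remark}

\subsection{Changing the class of strategies}

Comparing trajectories is easier when strategies respond to past inputs rather than to states, as in \cite{li2022,gong}, since one strategy can then be replayed from a second initial state. To reach Theorem~\ref{thm:lipschitz} by that route, one must also prove that the two games have the same value. Our proof does not need this equivalence, and yields it as a by-product.

\begin{remark}[Non-anticipative strategies]\label{rem:na}
Let $\gamma\in(0,1)$ and let $r,c$ be bounded. The value in \cite{li2022} is $\widetilde V(x)=\inf_\beta\sup_{\mathbf u}J(\xi)$. Here $\xi$ starts at $x$ with inputs $\mathbf u=(u_t)$ and $(d_t)=\beta(\mathbf u)$, and $d_t$ may depend only on $u_0,\dots,u_t$. Playing $\hat\phi$ from $x$ defines such a $\beta$. Against any such $\beta$, the rule $u_t=\hat\pi(x_t)$ defines $\mathbf u$ recursively. The two trajectory bounds in the proof of Lemma~\ref{lem:residual} hold whatever the opponent does, so the lemma is also true with $\widetilde V$ in place of $V_\gamma$. Taking $W=V_\gamma$ gives $\widetilde V=V_\gamma$.
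\end{remark}

\subsection{The general contraction method}

The nearest alternative is to specialize the theory of \cite{shapley,denardo,bertsekas}. One constructs a fixed point by Banach's theorem, places it in a closed invariant set of Lipschitz functions, and identifies it with \eqref{eq:V} by a verification argument. We know of no written treatment of this game along those lines. Our saving over that method is modest. Verification costs nothing extra when it is done for an arbitrary bounded $W$. It then names the limit of value iteration in advance, so completeness and the separate construction of a fixed point drop out.

\section{Conclusion and Future Work}

For $\gamma\in(0,1)$ and bounded reward and constraint functions, one residual bound shows that value iteration converges to the discounted RA value function. The fixed-point theorem of \cite{li2025} follows by taking a limit. The Lipschitz theorem follows by induction when the data are Lipschitz and $\gamma L_f\le1$. We have not revisited the other results of \cite{li2025}, on the RA set, fast reaching and certification. Since Lemma~\ref{lem:residual} applies to any bounded learned approximation, a natural next question is whether its uniform residual can be verified cheaply enough to complement those certification methods.

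\end{document}
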